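# Weakly reversible diagrams: Linear-time minimization of automata without flip-flops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered binary decision diagrams (OBDDs) and weakly acyclic diagrams keep automata minimal at constant cost per transition. They achieve this by excluding all cycles other than self-loops. We show that the same cost is attainable for cycles of any shape, provided that each letter acts injectively inside each strongly connected component. A deterministic automaton with this property, $n$ states and $k$ letters can be minimized in $O(kn)$ expected time, by a randomized word-RAM algorithm that is correct with high probability. Hopcroft's bound is $O(kn\log n)$. The class contains all weakly acyclic, unary and permutation automata, as well as most-significant-digit-first automata for linear inequalities. The algorithm maintains a table of unique nodes. It therefore yields decision diagrams for this class that match the OBDD bounds for Boolean operations and equality tests, under the same probabilistic guarantee.

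## 1 Introduction

Symbolic model checkers repeatedly combine sets of configurations and test them for equality. Ordered binary decision diagrams (OBDDs) make both tasks cheap [6]. Seen as automata, the nodes of an OBDD package are essentially the states of one large minimal acyclic DFA. A single hash-table lookup compares a new node with all existing ones, so minimality costs constant time per transition.

Blondin, Cadilhac, Cui, Czerner, Esparza and Schulz [5] showed that this remains true when self-loops are allowed. Their *weakly acyclic diagrams* (WADs) represent infinite languages and support backward reachability for several kinds of infinite-state systems. They ask whether these algorithmic properties can be kept for more languages, and suggest limited nondeterminism and the example $(a+b)^*b$.

For deterministic extensions, the obstacle is minimization. A package that accepts a class of automata at constant cost per transition minimizes that class in linear time. For general DFAs with $n$ states and $k$ letters, the best published bound is still the $O(kn\log n)$ of Hopcroft's algorithm from 1971 [11]. Moore's algorithm is linear when it stops after boundedly many rounds. In the other linear-time cases that we know from the literature, every strongly connected component is a single state or a single cycle.

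We remove this restriction on the shape of components. Call a DFA *weakly reversible* if no letter sends two distinct states of a component to the same state of that component. Such automata are the case $d=0$ of our main theorem.

**Theorem 1.** *Let $\mathcal A$ be a DFA with $n$ states and $k$ letters, and let $d\ge 0$. Suppose that whenever a letter sends two distinct states of a strongly connected component to the same state of that component, some word of length less than $d$ distinguishes the two states. Then a randomized word-RAM algorithm minimizes $\mathcal A$ in $O((d+1)kn)$ expected time. Its error probability is at most $(kn)^{-c}$, for any fixed $c$.*

In other words, rounds of Moore's algorithm are needed only to separate states that merge inside a component. The rest takes linear time.

The algorithm handles one component at a time and maintains a table of unique nodes, which we call a *weakly reversible diagram*. On this table, complementation takes expected time $O(kn_q)$, binary Boolean operations take $O(kn_pn_q)$, and equality tests take constant time. Here $n_x$ counts the nodes reachable from $x$. These are the bounds of [5], for a much larger class of languages, at the price of a small error probability. The language $(a+b)^*b$ can be accommodated by a re-encoding with constant overhead.

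The core of the proof concerns permutation automata. There it suffices to find one equivalence class, since the others are its images under words. We find one by repeatedly halving a single set of states. Both locating a split and carrying it out seem to require a pass over the whole automaton, and we show how to avoid these passes. The class must also be chosen canonically, so that isomorphic components meet in the table.

*Related work.* Linear-time minimization is known for acyclic automata [15], unary automata [14], and automata whose nontrivial components are cycles [3]. Minimum Wheeler DFAs, a different kind of minimal object, can also be computed in linear time [1]. Hopcroft's algorithm needs $\Omega(n\log n)$ time already on unary cycles [7], which are weakly reversible. Groote, Martens and de Vink prove an $\Omega(n\log n)$ bound for all partition refinement algorithms on general deterministic systems [10].

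Our outer procedure follows the bottom-up scheme of Almeida and Zeitoun [3]. Unique representations built component by component also appear in [8,13], and the use of the largest successor identifier comes from [5]. Our main contribution is the linear-time canonical treatment of a component.

We borrow several tools for it. The towers of Section 4.2 are modeled on Rokhlin towers, and the rows of Section 4.1 on Schreier generators. Shared random thresholds come from reproducible learning [12], and packed sorting from [2]. Section 5.2 uses Stallings folding [17]. Atkinson's algorithm [4] solves the opposite problem to ours: it finds the finest invariant partition that joins two given points.

*Structure of the paper.* Section 2 introduces weakly reversible languages. Section 3 presents the data structure and proves Theorem 1, using a subroutine developed in Section 4. Section 5 treats operations, and Section 6 describes encodings for model checking. Section 7 concludes. Routine proofs are in the appendix.

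## 2 Weakly reversible languages

All DFAs are complete, over an alphabet $\Sigma$ with $k$ letters. We write $pu$ for the state reached from $p$ by reading $u$, and $L(p)$ for the language accepted from $p$. A *component* is a strongly connected component. A transition is *internal* if both its ends lie in one component.

A DFA is thus weakly reversible if no state has two incoming internal transitions with the same letter. A language is *weakly reversible* if such a DFA accepts it. A *flip-flop* consists of states $p\ne q$ and words $u,v$ with $pu=qu=p$ and $pv=qv=q$.

**Proposition 1.**

1. *A DFA is weakly reversible if and only if it has no flip-flop.*
2. *Weakly acyclic DFAs, unary DFAs, permutation DFAs and minimal DFAs of commutative languages are weakly reversible.*
3. *The product of two weakly reversible DFAs is weakly reversible.*

In algebraic automata theory, these languages are known as those whose syntactic monoid belongs to the pseudovariety $\mathbf{ER}$. We do not use this description.

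*Model of computation.* We use a RAM with $w$-bit words, unit-cost arithmetic and random words. If $N$ is the total input size, then $w\ge\log_2N$. By simulating longer words, we may take $w$ to be at least any constant multiple of $\log N$. Dictionaries never err, and take amortized expected time linear in the length of the key [9].

Two randomized steps in Section 4, a checksum and an estimate, can *fail*. Our expected time bounds count the time until the algorithm halts or a step fails. The proof of Theorem 1 removes this proviso for stand-alone minimization.

## 3 A data structure for weakly reversible languages

To cover the case $d>0$ of Theorem 1, we let the caller attach an integer *tag* to every state. States with the same language must have the same tag. For weakly reversible automata, all tags are $0$.

A *node* of the table consists of an identifier, an acceptance flag, a tag and one successor node per letter. Nodes are added in groups.

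A *block* is a nonempty finite set $S$ of new states, listed by nondecreasing tag. Each has a flag, a tag and one successor per letter. A successor is either a state of $S$, which gives an internal transition, or an existing node, called an *exit*. The internal transitions must make $S$ strongly connected. The block is *reversible* if no two distinct states with the same tag have internal transitions on the same letter to the same state. The nodes of [5] are the blocks with one state.

The *colour* of a state consists of its flag, its tag, and its successor tuple with every internal successor replaced by a symbol SELF. Isomorphisms of blocks must preserve colours and internal transitions. A *congruence* is an equivalence on $S$ that relates only states of equal colour and is preserved by internal transitions. We write $\bar S$ for the quotient of $S$ by its coarsest congruence.

**Lemma 1.** *Consider a congruence of a reversible block. All its classes have the same size. A letter that is internal on a class maps it bijectively onto a class. The quotient is a reversible block.*

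Section 4 proves the next proposition. Its algorithm uses a random sequence $\theta$ that is shared by all calls.

**Proposition 2.** *Given a reversible block $S$ chosen independently of $\theta$, one can compute $\bar S$ and select a state of $\bar S$ in $O(k|S|)$ expected time, with failure probability $O(k|S|2^{-w})$. If two calls do not fail, every isomorphism between their quotients maps one selected state to the other.*

The procedure `make` returns a node for every state of a block.

> **make**$(S)$
>
> 1. If $S$ has exits, let $x$ be the one with the largest identifier, and choose $v\in S$ and $a\in\Sigma$ with $va=x$. Look up a node $y$ in the component of $x$ that has the tag of $v$ and satisfies $ya=x$. If $y$ exists, try to extend $v\mapsto y$ to a map from $S$ to nodes that preserves flags and transitions, with exits left fixed. If this succeeds, return the map.
> 2. Compute $\bar S$ and its selected state. Number the states of $\bar S$ by breadth-first search from that state. The resulting list of colours and internal successors is the *key* of $\bar S$.
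> 3. If the key is new, add $\bar S$ to the table. Assign fresh, increasing identifiers to its states in the order of their first occurrence in $S$. Store the key with these identifiers, and index the internal transitions by target, letter and source tag.
> 4. Map each state of $S$ to the identifier stored for its class under the key.

**Theorem 2.** *Consider calls to `make` on reversible blocks, starting from the empty table, and let $N=\sum k|S|$. They take $O(N)$ expected time in total. Except with probability $O(N2^{-w})$, the following hold after every call:*

- *each state is mapped to a node with the same language;*
- *distinct nodes have distinct languages;*
- *each component of the table is a reversible block.*

*Proof.* We argue by induction on the calls, assuming that no step fails. Exits point to older nodes, so the components of the table are exactly the inserted blocks. A map returned in step 1 clearly preserves languages.

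Suppose that some state of $S$ has the language of an existing node. By strong connectivity, all states of $S$ do. This defines a map $h$ from $S$ into one component $C$. Every exit of $S$ is reachable from $C$, so it lies in $C$ or is older than $C$. If some exit lies in $C$, then so does the largest exit $x$. Since $C$ is reversible, $h(v)$ is the only candidate for $y$, and step 1 succeeds.

Now assume that step 1 does not succeed. No state of $S$ has the language of an exit, since that exit would lie in $C$. Hence two states of $S$ with the same language have the same internal letters and the same exits. So language equivalence is a congruence of $S$. Every congruence implies language equivalence, and therefore

$$\text{the coarsest congruence of } S \text{ is language equivalence.}\tag{1}$$

So far we have not used that $S$ is reversible.

If $h$ exists, no exit lies in $C$. Thus $h(S)$ is closed under the internal transitions of $C$, and $h(S)=C$. By (1), $h$ induces an isomorphism from $\bar S$ to $C$. By Proposition 2, the two have the same key. Conversely, equal keys give an isomorphism, and hence equal languages. So step 3 adds $\bar S$ exactly when its languages are new. They are pairwise distinct by (1), and $\bar S$ is reversible by Lemma 1.

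Step 1 is one lookup and one traversal of $S$. The other steps take $O(k|S|)$ expected time by Proposition 2. Its independence assumption holds because, until a step fails, the returned identifiers do not depend on any random choice. ∎

To *insert* a DFA, compute its components and call `make` on them in reverse topological order. In each call, targets outside the component are replaced by their nodes.

*Proof of Theorem 1.* Remove the unreachable states. Starting from the trivial partition, $i$ rounds of Moore's algorithm group the states by the words of length less than $i$ that they accept. Each round takes $O(kn)$ time. Use the class numbers as tags, and stop as soon as all components are reversible blocks. This can be tested in $O(kn)$ time, and holds after at most $d$ rounds. Bucket-sort the states by tag and insert $\mathcal A$ into an empty table. By Theorem 2, the table is the minimal DFA.

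To bound the time even when a step fails, restart whenever the insertion exceeds four times its expected time bound. For $w$ a large enough multiple of $\log(2kn)$, an attempt is abandoned with probability at most $1/2$, and the overall error probability is at most $(kn)^{-c}$. ∎

With all tags $0$, the same argument gives the following.

**Corollary 1.** *The minimal DFA of a weakly reversible language is weakly reversible.*

## 4 Canonical minimization of permutation automata

In this section, a *permutation automaton* is a set $Q$ of $n$ states with two permutations, called *letters*, that generate a transitive group $G$. Each state $x$ has a colour $c(x)$ that fits in a word. Write $x\equiv y$ if $c(xg)=c(yg)$ for all $g\in G$. A *class* is a class of $\equiv$. The group permutes the classes transitively.

**Theorem 3.** *For each value of the shared sequence $\theta$, there is a rule that selects one class in every permutation automaton and commutes with colour-preserving isomorphisms. For an automaton chosen independently of $\theta$, the selected class can be computed in $O(n)$ expected time, with failure probability $O(n2^{-w})$.*

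Call a set *saturated* if it is a union of classes. The set of states of a given colour is saturated. So are Boolean combinations of saturated sets, and their images under $G$.

**Lemma 2.** *Let $X$ be nonempty and saturated. Suppose that $X$ belongs to a family of monochrome sets, and that each letter maps each member of the family into a member. Then $X$ is a class.*

*Proof.* Since $G$ is finite, every $g\in G$ is a product of letters. So every $Xg$ is monochrome, and all states of $X$ are equivalent. ∎

Put $\lambda=\lceil\log_2n\rceil+1$. A *seed* is a nonempty saturated set that is a class or has at most $n/\lambda$ states. Section 4.1 turns a seed into a class, and Section 4.2 finds a seed.

We often partition a set by labels. Its *smallest part* is then a nonempty part of least size, with ties broken by the lexicographically least label. Unless a step fails, all results below are determined by sizes, colours, order of creation and $\theta$. They do not depend on the names of states, so the selection commutes with isomorphisms.

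### 4.1 From a seed to a class

Let $B$ be a seed. We first express the automaton in terms of $B$.

Let $E_1=B$ be the first *sheet*. For $i=1,2,\dots$ and each letter $a$, the states of $E_ia$ that are not yet in a sheet form the next sheet, if there are any. By transitivity, the sheets partition $Q$. By induction, $E_i$ is saturated and contained in $Bg_i$, where $g_i$ is the product of the letters that led to $E_i$. For $v\in E_i$, put $\mathrm{sh}(v)=i$ and $\pi(v)=vg_i^{-1}\in B$. We compute both in $O(n)$ time, copying $\pi(v)$ to $va$ when $va$ enters a sheet.

For $x\in B$, list the states $v\in\pi^{-1}(x)$ by increasing sheet. There is at most one per sheet. This list gives two sequences:

- the *profile* of $x$, made of the tuples $(\mathrm{sh}(v),c(v),\mathrm{sh}(va),\mathrm{sh}(vb))$, where $a,b$ are the two letters;
- the *row* $x[1],\dots,x[\ell(x)]$, made of the states $\pi(va),\pi(vb)$.

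We have $\sum_{x\in B}\ell(x)=2n$. Equivalent states have equal profiles, because sheets are saturated. On the states with a given profile, the map $x\mapsto x[t]$ is the restriction of one group element $g_iag_j^{-1}$ or $g_ibg_j^{-1}$. So if $T\subseteq B$ is saturated and has a single profile, then $T[t]=\{x[t]:x\in T\}$ is saturated and $|T[t]|=|T|$. We write $\ell(T)$ for the common row length.

A *round* starts from a nonempty saturated set $X\subseteq B$ with a single profile. It builds a list of disjoint *tiles*, beginning with $X$. The label of a state of $B$ consists of its profile and the number of its tile, or $\infty$ if it has no tile yet.

> **round**$(X)$
>
> For each tile $T$ in order, and for $t=1,\dots,\ell(T)$:
>
> - if $T[t]$ has at least two labels, return its smallest part;
> - otherwise, if $T[t]$ meets no tile, append it as a new tile.
>
> If all tiles have been processed, report that $X$ is a class.

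A returned set is saturated, has a single profile, and has at most $|X|/2$ states. To justify the final report, consider the sets $E_i\cap\pi^{-1}(T)$ for all sheets $E_i$ and tiles $T$. One of them is $X$. Since $T$ has a single profile, each of them is monochrome, and a letter maps it into some $E_j\cap\pi^{-1}(T[t])$. At the end of the round, every $T[t]$ is a tile. So Lemma 2 applies.

Let $X_1$ be the smallest part of $B$ under the partition by profiles. We run rounds from $X_1$ until one reports a class. There are at most $\lambda$ rounds, and only one if $B$ is a class. As written, a round may take $\Theta(n)$ time, so we speed it up with checksums.

Draw independent random words $\rho(y)$ for $y\in B$, and $\sigma_t$ for $t\le\ell_{\max}=\max_x\ell(x)$. Precompute the integers
$$\mathrm{out}(x)=\sum_{t\le\ell(x)}\sigma_t\,\rho(x[t]).$$
With each tile $U$, store $\rho(U)=\sum_{y\in U}\rho(y)$.

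To process a tile $T$, take its first element $x$ and go through $t=1,\dots,\ell(T)$. If $x[t]$ lies in a tile, call that tile $U_t$ and do not enumerate $T[t]$. Otherwise enumerate $T[t]$ and, if it has a single label, append it as the tile $U_t$. Finally, test whether
$$\sum_{y\in T}\mathrm{out}(y)=\sum_{t\le\ell(T)}\sigma_t\,\rho(U_t).\tag{2}$$
If an enumerated set has two labels, or if (2) is false, delete the tiles created while processing $T$ and process $T$ again as in `round`.

If `round` does not return while processing $T$, then $U_t=T[t]$ for all $t$, and (2) holds. Suppose that it returns at index $t$. Then the fast version either sees two labels at $t$ or has $U_t\ne T[t]$. In the second case, the two sides of (2) differ by a nonzero polynomial of degree two in $\rho$ and $\sigma$. Up to the first failure, the choice of this polynomial does not depend on their values. By the Schwartz–Zippel lemma [16], it vanishes with probability at most $2\cdot2^{-w}$. We count that event as a failure. It can occur at only one tile per round.

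A round from $X$ has three costs:

- Creating tiles takes $O(|B|)$ time, since they are disjoint.
- Scanning one row per tile takes time proportional to $\sum_T\ell(T)\le2n/|X|$.
- Processing one tile again and choosing the smallest part takes $O(|X|\ell_{\max})$ time.

The first cost sums to $O(n)$ because $B$ is a seed. The sizes $|X|$ at least halve from round to round, so the other two sums are geometric. The second is $O(n)$, and the third is $O(|X_1|\ell_{\max})$. At least $|X_1|$ states have a row of length $\ell_{\max}$, so $|X_1|\ell_{\max}\le2n$. The total time is $O(n)$.

### 4.2 Finding a seed

If the smallest part of $Q$ under the partition by colours has at most $n/\lambda$ states, it is a seed. We may therefore assume that there are fewer than $\lambda$ colours. We also assume $n\ge w^2$ until the last paragraph of this subsection.

The sets that we handle now are large, so sampling can tell us where a split occurs. The expensive part is to move a whole set to that place. We move it along at most three paths, and record these paths as shortcuts for later moves.

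*Towers.* A *tower* of height $h$ consists of a nonempty saturated set $R$, its *base*, and elements $g_1=1,g_2,\dots,g_h$ of $G$. Its *floors* are the sets $Rg_i$. For $x\in R$, the sequence $xg_1,\dots,xg_h$ is a *thread* with *root* $x$.

We maintain an ordered collection of towers whose floors are monochrome and partition $Q$. Initially there is one tower of height one for each colour, in the order of the colours. New towers go to the end.

The elements $g_i$ are not stored. Each thread is stored as a rooted tree of depth at most $\log_2h$, and all threads of a tower have the same shape. A state records its parent, an array of its children, and its position in the thread relative to its parent. A root records its tower, and each base is a doubly linked list.

Thus the root and floor of a state are found in $O(1+\log h)$ time. Likewise, $xg_i$ is found from a root $x$ in $O(1+\log h)$ time, once the route to position $i$ has been read off one thread in $O(h)$ time.

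*The search.* Let $X$ be the first base of least size, and suppose that $|X|>n/\lambda$. There are then at most $n/|X|<\lambda$ floors.

The search builds a tree of *patches* $Z_1=X,Z_2,\dots$. Each patch is a subset of a base, and its height is that of its tower. The label of a state is the pair $(F,l)$, where $F$ is its floor and $l$ is the least index of a patch containing its root. If there is no such patch, $l=\infty$.

For $j=1,2,\dots$, for each position $i$ in the tower of $Z_j$, and for each letter $a$, the search performs this *step*:

> Partition $Y=Z_jg_ia$ by labels. For every possible label, ask whether its part is *large*. If two parts are large, stop with a *conflict*. Otherwise, if the large part has a label $(F,\infty)$, append the set of roots of $Y\cap F$ as a new patch, a child of $Z_j$.

To define "large", put $\tau=1/(8\lambda^3)$. The shared sequence $\theta$ consists of independent values $\theta_1,\theta_2,\dots$, each uniform on $2^w$ equally spaced points of $[1/2,1]$ and drawn when first needed. In the $t$-th question asked about the automaton, a part is large if it has more than $\theta_t\tau|X|$ states.

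Patches are not enumerated. Each is represented by the step that created it.

**Lemma 3.** *Every step has a large part, and the heights of the patches sum to less than $2\lambda$.*

*Proof.* The bound holds initially. Suppose that it holds before a step at $Z_j$. There are at most $2\lambda^2$ labels, so the parts that are not large contain at most $2\lambda^2\tau|X|=|X|/(4\lambda)$ states together. For the same reason, each patch created so far is smaller than its parent by at most this amount. Hence
$$|Y|=|Z_j|\ge|X|-(j-1)\,|X|/(4\lambda).$$
Since $j<2\lambda$, the large parts contain at least $|X|/2$ states. So every patch, including one created now, has at least $|X|/2$ roots that lie in no earlier patch. The threads of these roots are disjoint. The heights therefore sum to at most $2n/|X|<2\lambda$. ∎

*The exact search.* This variant enumerates all sets. It stops at the first step where $Y$ has two nonempty parts, and returns the smallest part. If there is no such step, it returns $X$.

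Until it stops, it creates the same patches as the search, and these are disjoint and have $|X|$ states each. After all threads have been written into arrays, it therefore takes $O(n)$ time.

If it returns $X$, then $X$ is a class, by Lemma 2 applied to the sets $Z_jg_i$. If it stops at a step where the search has no conflict, the returned part is saturated and has at most $\tau|X|\le n/\lambda$ states. In both cases the result is a seed.

*The algorithm.*

> 1. Let $X$ be the first base of least size. If $|X|\le n/\lambda$, return $X$.
> 2. Run the search. If it has no conflict, return the result of the exact search.
> 3. Let the conflict occur at $Y=Z_jg_ia$. Let $W$ consist of $Z_j$, the patches named in the first two large labels, and all their ancestors. Enumerate the patches of $W$ from the top, as arrays indexed by $X$. If one has fewer than $|X|$ states, or two intersect, return the result of the exact search.
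> 4. Remove these patches from their bases, and discard empty towers. For each $x\in X$, join the $|W|$ threads indexed by $x$ into one. Put the thread from the first tallest patch in front, append the others in patch order, and make their roots children of its root. The joined threads form a new tower.
> 5. Partition $Y$ by the new floors, and let $Y'$ be the smallest part. Move the threads that pass through $Y'a^{-1}$ into a tower of their own. Go to 1.

**Lemma 4.** *If all questions are answered correctly, the algorithm returns a seed. It asks $O(\lambda^4)$ questions and takes $O(n)$ time apart from answering them.*

*Proof.* Steps 1 and 2 return seeds. If step 3 returns, some step of the search before the conflict had two nonempty parts. Otherwise all patches would be disjoint and have $|X|$ states. The exact search therefore stops before the conflict and returns a seed.

In step 4, each patch of $W$ has the form $Xf$ with $f\in G$, and its array holds $xf$ at index $x$. So the patches and the remainders of the bases are saturated, and the joined threads do form a tower. Every new floor is contained in an old one. A thread whose root becomes a child at least doubles in length, which preserves the depth bound.

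The set $Y$ meets at least two new floors. Indeed, let $(F,l)$ and $(F',l')$ be the two large labels. The claim is clear if $F\ne F'$. If $F=F'$ and $l<l'$, then $Z_l\in W$, so the states of $F$ with roots in $Z_l$ form a new floor. It contains the first part and avoids the second.

Hence $|Y'|\le|X|/2$. The set $Y'a^{-1}$ is saturated and lies in the floor $Z_jg_i$ of the new tower. Step 5 therefore yields valid towers, one of which has a base of size at most $|X|/2$. There are thus at most $\lambda$ iterations. By Lemma 3, each asks $O(\lambda^3)$ questions.

Every patch of $W$ has at most three children in $W$. The enumeration is abandoned as soon as a state misses its expected floor. All heights in the current iteration are at most $n/|X|$. Apart from $\lambda^{O(1)}$ overhead and the exact search, which runs at most once, an iteration therefore costs
$$O\Big(|X|\sum_{Z\in W}\big(1+\log \mathrm{height}(Z)\big)+|X|\big(1+\log(n/|X|)\big)\Big).$$
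The second term also covers the first tallest patch. Since $|X|$ at least halves in each iteration, this term sums to $O(n)$.

For every other patch, charge $1+\log h$ to each of its threads, where $h$ is its height. A charged thread becomes part of a thread of length at least $2h$, and threads are never cut. So the threads charged with a length in $[2^r,2^{r+1})$ are pairwise disjoint, and there are at most $n/2^r$ of them. The total charge is at most $\sum_r(r+2)n/2^r=O(n)$. ∎

*Answering the questions.* Following the steps from $Z_1$ to $Z_j$, and then the current step, defines a partial injection from $X$ onto $Y$. We can evaluate it at one point in $\lambda^{O(1)}$ time. We can find the label of the resulting state in the same time, by following the steps of each patch backwards from the root of that state. Each question thus compares $\theta_t\tau$ with the density $p$ of a subset of $X$ whose membership test takes $\lambda^{O(1)}$ time.

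Estimate $p$ from $\lceil n^{3/4}\rceil$ independent uniform samples, and put $\varepsilon=n^{-1/8}$. If the estimate differs from $\theta_t\tau$ by more than $\varepsilon$, answer according to the estimate. Otherwise compute $p$ by testing all of $X$.

The estimate *fails* if it differs from $p$ by more than $\varepsilon$. By Hoeffding's inequality, this has probability at most $2e^{-2\sqrt n}\le2e^{-2w}$. If it does not fail, the answer is correct, and we test all of $X$ only when $|p-\theta_t\tau|\le2\varepsilon$.

On a run without failures, $p$ is determined by the automaton and $\theta_1,\dots,\theta_{t-1}$. So this last event has probability $O(\varepsilon/\tau+2^{-w})$. The expected time for all questions is therefore $(n^{3/4}+n^{7/8})\lambda^{O(1)}=O(n)$.

*Small automata.* Suppose now that $n<w^2$. We run `round` exactly, with $B=Q$. There is one sheet, profiles amount to colours, and rows list the two successors. We start from the smallest colour part, and stop when $X$ is a class or $|X|\le n/\lambda$. Each round has fewer than $\lambda$ tiles. So we need only $\lambda^{O(1)}$ operations on sets: Boolean operations, cardinalities and images under a letter.

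Store a set as $n$ packed fields of $O(\log n)$ bits, each holding a membership bit. This occupies $O(\sqrt n\log n)$ words. Boolean operations and cardinalities take $\lambda^{O(1)}$ time per word. To apply a letter $a$, attach the key $xa$ to field $x$ from a precomputed packed array, and sort the fields. A bitonic network does this in $O(\log^2n)$ layers, each of which acts on all fields of a word at once, as in [2]. After $O(n)$ time for packing, all operations together take $\sqrt n\,\lambda^{O(1)}=O(n)$ time.

This completes the proof of Theorem 3. ∎

### 4.3 From blocks to permutation automata

Given a reversible block $S$, we build a permutation automaton $P(S)$. Its states are those of $S$, together with a *tail* $e^-$ and a *head* $e^+$ for each internal transition $e$. The first letter fixes $S$ and exchanges each $e^-$ with $e^+$. The second letter has one cycle for each $v\in S$, which visits:

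1. the state $v$;
2. the tails of the transitions leaving $v$, ordered by letter;
3. the heads of the transitions entering $v$, ordered by letter and then by source tag.

Reversibility ensures that there are no ties. States of $S$ keep their colours, which a dictionary shared by all calls numbers in order of first occurrence. Heads and tails get one additional colour. Since $S$ is connected, the group is transitive. Since $S$ is listed by tag, the construction takes $O(k|S|)$ time.

**Lemma 5.** *The restriction of $\equiv$ to $S$ is the coarsest congruence of $S$.*

*Proof of Proposition 2.* Apply Theorem 3 to $P(S)$. A breadth-first search over the images of the selected class finds all classes in linear time. By Lemma 5, this gives $\bar S$, which is reversible by Lemma 1.

Now apply Theorem 3 to $P(\bar S)$. Each state of $\bar S$ is a class by itself, so all classes are singletons. Select the state of $\bar S$ whose cycle contains the selected singleton. An isomorphism of blocks induces an isomorphism of their permutation automata, so it preserves this selection. ∎

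## 5 Operations on weakly reversible languages

From now on all tags are $0$, and the table contains nodes for $\emptyset$ and $\Sigma^*$. Time bounds are amortized and expected, with the failure guarantee of Theorem 2.

### 5.1 Unary and binary operations

**Proposition 3.** *Given nodes $p$ and $q$, a node for the complement of $L(q)$ can be computed in time $O(kn_q)$. A node for any Boolean combination of $L(p)$ and $L(q)$ can be computed in time $O(kn_pn_q)$. Equality, emptiness and universality can be tested in constant time.*

*Proof.* For the complement, insert a copy of the part reachable from $q$ with its flags reversed. For a binary operation, insert the product automaton reachable from $(p,q)$, which is weakly reversible by Proposition 1. The three tests compare identifiers. ∎

### 5.2 Fixed-length relations: a general approach

For a relation $R$ given by a letter-to-letter transducer, the subset construction yields DFAs for the preimage $\mathrm{Pre}_R(L)$ and the image $\mathrm{Post}_R(L)$. These DFAs may be exponentially large, and may have flip-flops even when their languages are weakly reversible. Folding takes the place of the cycle contraction in [5]. Below, $\alpha$ is the inverse Ackermann function.

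**Theorem 4.** *Given an arbitrary DFA with $n$ states, one can decide whether its language is weakly reversible, and if so compute its node, in $O(kn\,\alpha(n))$ expected time with failure probability $O(kn2^{-w})$.*

*Proof.* Process the reachable components in reverse topological order. For a component $S$, first try step 1 of `make`. If it does not succeed, compute the least equivalence $\sim$ on $S$ such that
$$u\sim v\iff ua\sim va\qquad\text{whenever both transitions are internal.}$$
Reject if it relates two states of different colours. Otherwise $\sim$ is a congruence with a reversible quotient, and we call `make` on that quotient.

To compute $\sim$, use union-find. For each class and letter, store one internal successor and one internal predecessor, where they exist. Initially, schedule every other predecessor for union with the stored one. When two classes are united, compare their colours and schedule the unions of their corresponding successors and predecessors. This takes $O(k|S|)$ union-find operations, and hence $O(k|S|\alpha(n))$ time [18].

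If we never reject, the table provides a weakly reversible DFA for the language. Conversely, suppose that the language is weakly reversible. The states of $S$ map into one component of the minimal DFA. By Corollary 1, language equivalence then satisfies the displayed condition, and so contains $\sim$. By (1), it respects colours. So we do not reject. ∎

### 5.3 Fixed-length relations: a more efficient approach

A *Mealy transducer* is a DFA with an output letter $o(t,a)\in\Sigma$ on each transition. It relates every accepted word to its output.

**Proposition 4.** *Let $R$ be given by a Mealy transducer whose underlying DFA is weakly reversible and has $m$ states. For every node $q$, the language $\mathrm{Pre}_R(L(q))$ is weakly reversible, and its node can be computed in time $O(kmn_q)$.*

*Proof.* The language is accepted by the DFA on pairs with transitions $(t,p)a=(ta,\,p\,o(t,a))$, in which a pair accepts if both entries do. An internal transition of this DFA is internal in both entries. Its target and its letter $a$ therefore determine $t$, then $o(t,a)$, and then $p$. So the DFA is weakly reversible, and we insert it. ∎

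## 6 Weakly reversible (regular) model checking

Every weakly acyclic language is weakly reversible. The encodings of upward-closed sets in [5], for lossy channel systems, Petri nets and broadcast protocols, thus remain available. By Proposition 1, these sets can now be combined with any regular property that is invariant under permuting positions, such as a parity constraint. We describe two further families of sets.

### 6.1 Linear arithmetic

Encode vectors of natural numbers in base $b\ge2$, most significant digit first. Each letter holds one digit per coordinate, and leading zeros are allowed.

**Proposition 5.** *Every Boolean combination of linear inequalities, and of linear congruences with moduli coprime to $b$, has a weakly reversible encoding in base $b$.*

By quantifier elimination, each Presburger-definable set therefore has a weakly reversible encoding in all but finitely many prime bases.

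### 6.2 A fixed supply of flip-flops

Fix any DFA $\mathcal N$. If $s_0,\dots,s_r$ is its run on $a_1\cdots a_r$, put
$$\mathrm{ann}(a_1\cdots a_r)=(s_0,a_1)\cdots(s_{r-1},a_r).$$
This map is injective. So it preserves and reflects equality of languages, and commutes with union, intersection and difference.

**Proposition 6.** *Let $L$ be a Boolean combination of weakly reversible languages and of languages accepted by $\mathcal N$ with any choice of accepting states. Then $\mathrm{ann}(L)$ is weakly reversible. If the minimal DFA of $L$ has $n$ states, that of $\mathrm{ann}(L)$ has at most $|\mathcal N|n+1$ states.*

For fixed $\mathcal N$, Proposition 3 therefore extends to this Boolean algebra with constant overhead, taking complements relative to $\mathrm{ann}(\Sigma^*)$. A two-state $\mathcal N$ covers the example $(a+b)^*b$ of [5].

## 7 Conclusion

With randomization, automata without flip-flops can be kept minimal at the same asymptotic cost as OBDDs, whatever the shape of their cycles. If minimization of general DFAs inherently needs superlinear time, the cause lies in states that merge inside a component and take long words to distinguish.

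We have not improved Hopcroft's worst-case bound for general DFAs. We also do not know whether Theorem 1 has a deterministic counterpart. The results are asymptotic, and the sampling procedure of Section 4.2 would need engineering before practical use.

## References

1. J. Alanko, N. Cotumaccio, N. Prezza. Linear-time minimization of Wheeler DFAs. *DCC*, 2022.
2. S. Albers, T. Hagerup. Improved parallel integer sorting without concurrent writing. *Information and Computation* 136, 1997.
3. J. Almeida, M. Zeitoun. Description and analysis of a bottom-up DFA minimization algorithm. *Information Processing Letters* 107, 2008.
4. M. D. Atkinson. An algorithm for finding the blocks of a permutation group. *Mathematics of Computation* 29, 1975.
5. M. Blondin, M. Cadilhac, X.-Y. Cui, P. Czerner, J. Esparza, J. Schulz. Weakly acyclic diagrams: A data structure for infinite-state symbolic verification. arXiv:2411.17250, 2024.
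6. R. E. Bryant. Graph-based algorithms for Boolean function manipulation. *IEEE Transactions on Computers* 35, 1986.
7. G. Castiglione, A. Restivo, M. Sciortino. Hopcroft's algorithm and cyclic automata. *LATA*, 2008.
8. J.-M. Couvreur. A BDD-like implementation of an automata package. *CIAA*, 2004.
9. M. Dietzfelbinger, A. Karlin, K. Mehlhorn, F. Meyer auf der Heide, H. Rohnert, R. E. Tarjan. Dynamic perfect hashing: Upper and lower bounds. *SIAM Journal on Computing* 23, 1994.
10. J. F. Groote, J. Martens, E. P. de Vink. Lowerbounds for bisimulation by partition refinement. *Logical Methods in Computer Science* 19, 2023.
11. J. E. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*, 1971.
12. R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
13. L. Mauborgne. An incremental unique representation for regular trees. *Nordic Journal of Computing* 7, 2000.
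14. R. Paige, R. E. Tarjan, R. Bonic. A linear time solution to the single function coarsest partition problem. *Theoretical Computer Science* 40, 1985.
15. D. Revuz. Minimisation of acyclic deterministic automata in linear time. *Theoretical Computer Science* 92, 1992.
16. J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM* 27, 1980.
17. J. R. Stallings. Topology of finite graphs. *Inventiones Mathematicae* 71, 1983.
18. R. E. Tarjan. Efficiency of a good but not linear set union algorithm. *Journal of the ACM* 22, 1975.

## A Missing proofs of Section 2

*Proof of Proposition 1.* (1) Suppose that $p\ne q$ and $pa=qa$ lie in one component. Extending $a$ by words that lead back to $p$ and to $q$ gives a flip-flop. Conversely, the two states of a flip-flop lie in one component. Their runs on $u$ stay in it and end in the same state. The point where they first meet has two incoming internal transitions with the same letter.

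(2) In weakly acyclic and unary DFAs, each state has at most one internal predecessor. In permutation DFAs, letters are injective. The minimal DFA of a commutative language satisfies $puv=pvu$ for all $p,u,v$. Suppose that $p$, $q$ and $pa=qa$ lie in one component, and choose $u,v$ with $pau=p$ and $pv=q$. Then $q=pauv=pvau=qau=pau=p$.

(3) An internal transition of the product is internal in both factors. Its target and letter therefore determine both entries of its source. ∎

## B Missing proofs of Section 3

*Proof of Lemma 1.* The states of a class have the same tag. So a letter that is internal on the class maps it injectively into a class, and class sizes cannot decrease along internal transitions. By strong connectivity, all sizes are equal, and these injections are bijections. If one letter mapped two classes with the same tag onto one class, each state of the latter would violate reversibility. ∎

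## C Missing proofs of Section 4

*Proof of Lemma 5.* Let $v\equiv v'$ be states of $S$. They have the same colour, and hence the same internal letters. For such a letter $a$, the same power of the second permutation takes $v$ and $v'$ to the tails of their $a$-transitions. Apply the first permutation, and then repeat the second until a state of $S$ appears. This leads to $va$ and $v'a$. The two walks have the same length, since they see the same colours. So $va\equiv v'a$, and $\equiv$ restricts to a congruence.

Conversely, let $\sim$ be a congruence and let $v\sim v'$. By Lemma 1, for each internal transition $ua=v$ there is an internal transition $u'a=v'$ with $u'\sim u$, and vice versa. The cycles of $v$ and $v'$ therefore have the same length. At corresponding positions they hold tails or heads of transitions with the same letter, congruent sources and congruent targets.

Relate the states at corresponding positions of these cycles, for all pairs $v\sim v'$. The position of a tail is determined by its letter, and that of a head by its letter and source tag. So this relation is preserved by both permutations. It also respects colours, and is therefore contained in $\equiv$. ∎

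## D Missing proofs of Section 6

*Proof of Proposition 5.* Consider an inequality $\mathbf a\cdot\mathbf x\le c$. The automaton tracks the value $s$ of the left-hand side on the prefix read so far. A digit vector $\mathbf e$ changes $s$ to $bs+\mathbf a\cdot\mathbf e$, which is an injective function of $s$.

Put $M=|c|+\|\mathbf a\|_1+1$. Since $|\mathbf a\cdot\mathbf e|\le(b-1)\|\mathbf a\|_1$, a value $s\ge M$ never decreases, and a value $s\le-M$ never increases. Replace these two ranges by a rejecting and an accepting sink, respectively. Each sink is a component by itself, so the DFA is weakly reversible.

For a congruence, the same update permutes the residues, because $b$ is invertible modulo the modulus. Boolean combinations are handled by Proposition 1(3). ∎

*Proof of Proposition 6.* By Proposition 1(3), $L$ is accepted by the product of a weakly reversible DFA $\mathcal A$ with $\mathcal N$, for a suitable set of accepting pairs. Let the letter $(s,a)$ take $(p,s)$ to $(pa,sa)$, and take all other states to a rejecting sink. This DFA accepts $\mathrm{ann}(L)$.

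Consider two internal transitions on $(s,a)$ into the same state other than the sink. Their sources are $(p,s)$ and $(q,s)$, where $p$, $q$ and $pa=qa$ lie in one component of $\mathcal A$. Hence $p=q$. The sink is a component by itself, so the DFA is weakly reversible. The size bound follows from the same construction with the minimal DFA of $L$ in place of $\mathcal A$. ∎
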